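# Approximation Thresholds for High-Precision Min-Cost Seed Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-cost seed selection asks for the cheapest seed set whose expected influence in an $n$-node network reaches a threshold $\eta$. Under the triggering model, Han *et al.* achieve a ratio of about $\ln\frac{n\eta}{n-\eta}$ for uniform costs, and about $\ln\frac1\alpha$ for general costs when a shortfall of $\alpha\eta$ is allowed. Both ratios can be far above the Set Cover bound $\ln\eta$. We show that the diffusion model decides whether this excess is necessary. Under the triggering model, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, both ratios are optimal, including their leading constants, for $n-\eta=\Theta(n^a)$ with any fixed rational $a<1$ and for $\alpha=\Theta(n^{-b})$ with any fixed rational $b>0$. Under the independent cascade model, we give a randomized bi-criteria algorithm with ratio $\ln\eta+O(\ln\ln\frac{16\eta}{\alpha})$ for all positive costs and all $1\le\eta<n$. Its running time is polynomial in the input size and $1/\alpha$. Hence the approximation threshold in that model is $\min\{b,1\}\ln n$ instead of $b\ln n$. We also prove that, under independent cascade, the ratio of Han *et al.*'s own uniform-cost algorithm depends only doubly logarithmically on $\frac n{n-\eta}$.

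## I. Introduction

A viral marketing campaign in an Online Social Network (OSN) pays a few users to adopt a product and relies on them to influence the rest [1]. When the campaign has a fixed goal, it faces the Min-Cost Seed Selection (MCSS) problem: find the cheapest set $S$ whose influence spread $f(S)$ is at least $\eta$.

Building on [3], [4], Han *et al.* [2] gave sampling algorithms for MCSS under the triggering model. For General Costs (GC), their algorithm $\mathsf{BCGC}$ reaches spread $(1-\alpha)\eta$ with ratio $\ln\frac1\alpha+O(1)$. For Uniform Costs (UC), their algorithm $\mathsf{AAUC}$ reaches spread $\eta$ with ratio $\ln\frac{n\eta}{n-\eta}+O(1)$. The latter is already about $2\ln n$ at $\eta=n-1$, and both ratios grow without bound as more precision is requested.

The known lower bounds do not explain this growth. The usual reduction from Set Cover spends a node on each element, so it stops at $\ln n$. Goyal *et al.* [3] proved that $\ln\frac1\alpha$ is optimal for general submodular functions, and conjectured the same for the Independent Cascade (IC) and linear threshold models. They handle shortfalls below one by scaling the function down. An influence spread cannot be scaled down, because every seed counts itself. In fact, a hard instance with a tiny shortfall needs an optimum that activates every affordable node with probability close to one. Otherwise, buying such a node would make up for the missing spread.

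We overcome this obstacle under the triggering model, and turn it into an algorithm under the IC model. Our contributions are as follows.

1. Under the triggering model, it is NP-hard to improve the ratio $\ln\frac{n\eta}{n-\eta}$ by any constant factor, at every polynomial scale $n-\eta=\Theta(n^a)$ with rational $a<1$. The same holds for $\ln\frac1\alpha$ with shortfalls polynomially smaller than one node (Theorem 1).
2. Under the IC model, we obtain a bi-criteria ratio of $\ln\eta+O(\ln\ln\frac{16\eta}\alpha)$ for general costs and every $1\le\eta<n$, in time polynomial in the input size and $1/\alpha$ (Theorem 3). The leading term is optimal for polynomially small $\alpha\le1/\eta$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2).
3. Under the IC model with uniform costs, the unmodified $\mathsf{AAUC}$ has ratio $\ln\eta+3\ln\ln\frac{en}{n-\eta}+40$ (Theorem 4).

Table I gives the resulting thresholds for randomized polynomial time, up to a factor $1+o(1)$. It assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fixed rational exponents.

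**Table I. Best achievable ratios**

| Setting | Ratio in [2] | Triggering | IC |
|---|---|---|---|
| UC, spread $\eta$, $n-\eta=\Theta(n^a)$, $0<a<1$ | $(2-a)\ln n$ | $(2-a)\ln n$ | $\ln n$ |
| UC, spread $\eta$, $n-\eta=\Theta(n^a)$, $a\le0$ | $(2-a)\ln n$ | $(2-a)\ln n$ | at most $\ln n$ |
| GC, spread $(1-\alpha)\eta$, $\alpha=\Theta(n^{-b})$, $b>0$ | $b\ln n$ | $b\ln n$ | $\min\{b,1\}\ln n$ |

Sec. II fixes notation and Sec. III proves the lower bounds. Secs. IV and V treat general and uniform costs under the IC model. Sec. VI discusses related work and Sec. VII concludes. Two lemmas are proved in the Appendix.

## II. Preliminaries

### A. Model and Problem Definition

An OSN is a directed graph on a set $V$ of $n$ nodes. In the *triggering model*, each node independently draws a random subset of its in-neighbors, called its triggering set. The edges from this subset to the node are *live*. A node is activated by $A\subseteq V$ if it is reachable from $A$ through live edges. In the *IC model*, each edge is live independently with a given probability.

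Let $g_u(A)$ be the probability that $A$ leaves $u$ inactive. The spread $f(A)=n-\sum_ug_u(A)$ is monotone and submodular [1]. We write $A+u$ for $A\cup\{u\}$ and $f(u|A)$ for $f(A+u)-f(A)$. As seeds count towards the spread,
$$f(A\cup X)\ge f(A)+\sum\nolimits_{u\in X}g_u(A).\tag{1}$$
Node $u$ has cost $c_u>0$, and $C(A)=\sum_{u\in A}c_u$. Under the UC setting every cost is $1$.

**Definition 1 (MCSS).** Given $1\le\eta<n$, find a minimum-cost set $S_{opt}$ with $f(S_{opt})\ge\eta$.

A *bi-criteria* algorithm only has to reach spread $(1-\alpha)\eta$, for a given $\alpha\in(0,1)$. Its cost is still compared with $C(S_{opt})$.

### B. RR-Set Sampling

The Reverse Reachable (RR) set of a root $v$ consists of the nodes that reach $v$ through live edges. It misses $A$ with probability $g_v(A)$, so a collection of RR-sets gives a monotone submodular estimate $\bar f$ of $f$ [13].

$\mathsf{AAUC}$ has parameters $0<\tau\le\frac{n-\eta}{2n\eta+\eta}$ and $\mu\ge(en/\lfloor\eta\rfloor)^{\lfloor\eta\rfloor}$. It draws a fixed number
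$$T\ge\min\Big\{\frac{n^2}{2\tau^2\eta^2},\frac{2n(\tau+3)}{3\tau^2\eta}\Big\}\ln\frac{2\mu}\delta\tag{2}$$
of independent RR-sets with uniform roots. It then greedily increases $\min\{\bar f,(1+\tau)\eta\}$ until $\bar f\ge(1+\tau)\eta$.

**Fact 1 ([2]).** Each of the following holds with probability at least $1-\delta$.

- $\mathsf{BCGC}$, with suitable parameters, returns $S$ with $f(S)\ge(1-\alpha)\eta$ and $C(S)\le(1+\ln\frac2\alpha)C(S_{opt})$.
- Under the UC setting, $\mathsf{AAUC}$ returns $S$ with $f(S)\ge\eta$ and $|S|\le\lceil\ln\frac{n\eta}{n-\eta}\rceil|S_{opt}|+2$.

They can be run in time polynomial in the input size, $\ln\frac1\delta$, and respectively $\frac1\alpha$ or $\frac1{n-\eta}$.

### C. Label Cover and Correlation Inequalities

A Label Cover instance is a bipartite multigraph with edge set $\mathcal E$, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. The *value* is the largest fraction of edges that can be satisfied.

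**Fact 2 ([9, Corollary 1.4]).** For instances of size $N$, with $|\mathcal E|,|\Sigma|\le N$, it is NP-hard to distinguish value $1$ from value at most $(\ln N)^{-5}$.

The cited result allows any constant exponent, so edge weights can be removed by rounding them up to polynomially many parallel edges. We call the two cases YES and NO.

**Fact 3.** Under the IC model:

(a) Any two increasing functions of the set of live edges have non-negative covariance [10].

(b) Conditioned on $A$ leaving a given node inactive, any two increasing functions of the set of nodes activated by $A$ have non-negative covariance [11, Theorem 3.2].

Part (b) is stated in [11] for one source. To obtain the form above, join a new source to $A$ by edges of probability one.

## III. Lower Bounds

### A. A Random Covering Problem

Fix $\varepsilon\in(0,1)$ and an integer $d\ge2$ with $(1-\varepsilon)\frac{d+1}{d-1}\le1-\frac\varepsilon2$. Throughout this section $N$ is sufficiently large.

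A *test* over a set $W$ is an array with $d$ columns whose entries, called *cells*, are subsets of $W$. A list of tests defines a random set $Q\subseteq W$: choose a uniform test, choose a uniform cell independently in each of its rows, and take the union. The next lemma is a form of the Set Cover reduction of [7], [8]. Its proof is in the Appendix.

**Lemma 1.** From a Label Cover instance of size $N$, one can construct in polynomial time an integer $k\le N$, a set $W$ with $|W|\le N^2$, and at most $N^{2d}$ tests with at most $N$ rows each, such that:

(a) In the YES case, some $k$ elements of $W$ meet $Q$ with probability one.

(b) In the NO case, if $N^{(4d+6)/\varepsilon}\le1/\alpha\le e^{\ln^2N}$, then every $S\subseteq W$ with $|S|\le(1-\varepsilon)k\ln\frac1\alpha$ misses $Q$ with probability at least $N^3\alpha$.

Call a set *small* if its size is at most $(1-\varepsilon)k\ln\frac1\alpha$. For $\alpha$ as in (b), a small set has at most $N^2$ elements.

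### B. The Triggering Model

Ideally, one node would take $Q$ as its triggering set and then activate the whole network, including $W$. But an algorithm would simply seed that node. Independent copies of it do not suffice either, since every element of $Q$ must itself stay inactive, and so many copies would have to fail together.

We resolve this with a long relay in which each node copies a random node of the previous layer. This is the Wright–Fisher genealogy, whose lineages coalesce [17]. The relay makes $W$ listen to a single random copy, yet it is too wide to be controlled by a small seed set.

Fix a rational $a<1$. Let $n=N^h$ for a constant integer $h\ge\max\{2d+13,(4d+6)/\varepsilon\}$. Let $\Delta$ be the power of two in $[n^a,2n^a)$, and set
$$\eta=n-\Delta,\qquad\alpha=\frac{\Delta}{n\eta}.$$
Then $n\le1/\alpha\le n^{2-a}$, so Lemma 1(b) applies. The network has unit costs and four kinds of nodes.

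- **Verifiers.** There are $N^5$ disjoint verifiers. Each has an *output node*, a *test node* for each test, and a *row node* for each row of each test. The triggering set of the output node is one uniform test node. That of a test node consists of all its row nodes. That of a row node is a uniform cell of its row, together with the verifier's output node.
- **Relay nodes.** The output nodes form layer $0$. Layers $1,\dots,N^6$ have $N^5$ nodes each. Every node in these layers has as its triggering set one uniform *parent* in the preceding layer.
- **Candidates.** Each element of $W$ is a node whose triggering set is one uniform parent in the last layer.
- **Followers.** The nodes above number at most $N^{2d+12}\le n/2$. The remaining $n_f\ge n/2$ nodes are followers. With probability $p=\Delta/n_f$, a follower has an empty triggering set. Otherwise it has one uniform parent in the last layer.

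The choices inside each verifier produce an independent copy of $Q$. Note that $p\le\frac12$ and $p\le2\alpha n$.

**Lemma 2.** In the NO case, $g_v(S)\ge p+N^3\alpha/4$ for every small $S\subseteq V$ and every follower $v\notin S$.

*Proof.* Condition on $v$ having a parent. The *lineage* of $v$, or of a candidate, is its chain of ancestors from the last layer down to layer $0$. Call the outcome *good* if

- the lineages of $v$ and of all candidates end at the same output node, and
- neither these lineages nor the verifier of that output node contain a seed.

Two lineages that have not yet merged do so in the next layer with probability $N^{-5}$. Thus they end apart with probability at most $(1-N^{-5})^{N^6}\le e^{-N}$. A lineage is uniform in each layer, so it visits a given relay node, or ends in a given verifier, with probability $N^{-5}$. The outcome therefore fails to be good with probability at most
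$$N^2e^{-N}+(N^2+1)\,|S|\,N^{-5}\le\tfrac12.$$

The lineages are independent of the choices inside the verifiers. Given a good outcome, the set $Q$ of the common verifier thus misses $S$ with probability at least $N^3\alpha$, by Lemma 1(b) applied to $S\cap W$.

In that event, consider $v$, the nodes of $Q$, their lineages, the chosen test node and its row nodes. This set contains no seed, and it contains the triggering set of each of its members. So none of its members is activated. Hence $g_v(S)\ge p+(1-p)N^3\alpha/2$. ∎

**Theorem 1.** Fix a rational $a<1$ and $\varepsilon\in(0,1)$. Consider UC instances with explicitly listed triggering distributions and $n-\eta=\Theta(n^a)$, and put $\alpha=\frac{n-\eta}{n\eta}$. Given such an instance and an integer $k$, it is NP-hard to distinguish between:

(i) $|S_{opt}|\le k$;

(ii) every $S$ with $|S|\le(1-\varepsilon)k\ln\frac{n\eta}{n-\eta}$ has $f(S)<(1-\alpha)\eta$.

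*Proof.* The construction has polynomial size. In the YES case, seed the $k$ candidates from Lemma 1(a). Every output node is activated with certainty, and hence so is every row node, test node, relay node and candidate. Each follower is activated with probability $1-p$. The spread is $n-n_fp=\eta$.

In the NO case, a small set $S$ leaves at least $n_f-N^2\ge n/4$ followers unseeded. By Lemma 2,
$$n-f(S)\ge(n_f-N^2)p+\frac{nN^3\alpha}{16}\ge\Delta+\alpha n\Big(\frac{N^3}{16}-2N^2\Big)>\Delta+\alpha\eta.\qquad∎$$

An algorithm with ratio $(1-\varepsilon)\ln\frac{n\eta}{n-\eta}$ would separate (i) from (ii) by the size of its output. So would a bi-criteria algorithm with ratio $(1-\varepsilon)\ln\frac1\alpha$. Taking $a=2-b$ covers every scale $\alpha=\Theta(n^{-b})$ with rational $b>1$.

### C. The IC Model

Under the IC model the usual bipartite construction gives a smaller bound. We include the standard argument to cover the parameter ranges of Table I.

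**Theorem 2.** Fix rationals $0<a<1$ and $b>0$, and $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time bi-criteria algorithm has ratio $(1-\varepsilon)\min\{\ln\frac1\alpha,\ln\eta\}$ on UC instances with $n-\eta=\Theta(n^a)$, $\alpha=\eta^{-b}$, and all edge probabilities equal to one.

*Proof.* Let $\eta=N^h$ for a large constant integer $h$ with $hb$ integral. Use Lemma 1 with $\beta=\max\{\alpha,1/\eta\}$ in place of $\alpha$. Create $\eta$ element nodes, each with in-edges from its own independent sample of $Q$. Pad $W$ with isolated nodes to size $\lceil\eta^a\rceil$.

In the YES case, $k$ seeds activate every element node. In the NO case, apply the Chernoff bound and a union bound over the subsets of the original $W$. With probability at least $1-2^{N^2}e^{-N^3/8}$, every small $S$ misses at least $N^3\beta\eta/2$ of the samples. Then $f(S)\le\eta-N^3\beta\eta/2+N^2<(1-\beta)\eta\le(1-\alpha)\eta$. ∎

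## IV. A Bi-Criteria Algorithm under the IC Model

We now show that Theorem 2 is tight, even for general costs.

### A. Consequences of Positive Correlation

The following lemma is our only use of the IC model. Part (b) is known [11], [12]. All three parts are proved in the Appendix.

**Lemma 3.** Under the IC model, let $g_u(A)>0$ and put $\rho_o=g_u(A+o)/g_u(A)$. For all $o\in V$ and $O\subseteq V$:

(a) $f(u|A)\le f(\{u\})\,g_u(A)$, which also holds when $g_u(A)=0$;

(b) $\prod_{o\in O}\rho_o\le g_u(A\cup O)/g_u(A)$;

(c) $f(u|A+o)\le\rho_o\,f(u|A)$.

### B. The RCGC Algorithm

The idea is as follows. If the optimum leaves affordable nodes inactive with total probability $\sigma$, then by (1) a little extra budget buys $\sigma$ extra spread. So we need accuracy only on the scale of $\sigma$. Lemma 3(b) lets us bring the inactivity probabilities down to that scale by covering their *logarithms*, and Lemma 3(a) then bounds the spread that remains to be gained. Done one after the other, these two tasks would each cost a logarithmic factor. We perform both within one rounding of a fractional solution.

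Set
$$J=\lceil8+\ln(\eta/\alpha)\rceil,\quad\gamma=1/J,\quad\Lambda=(1-\tfrac\alpha2)\eta,\quad t=\lceil\ln\eta+20\ln J\rceil+1,\quad\xi=\frac{\alpha\gamma}{6n}.$$

**Sampling.** Draw $T=\lceil\xi^{-2}\ln(n2^{n+2}/\delta)\rceil$ independent live-edge graphs. Let $\mathcal R$ contain the RR-set of every node in every graph, each with *weight* $1/T$. Let $\bar g_u(A)$ be the weight of the sets rooted at $u$ that miss $A$, and $\bar f(A)$ the weight of all sets that meet $A$. By Hoeffding's inequality, with probability at least $1-\delta/2$,
$$|\bar g_u(A)-g_u(A)|\le\xi\quad\text{and}\quad|\bar f(A)-f(A)|\le\alpha/4\qquad\text{for all }u,A.\tag{3}$$
We assume (3) in Lemmas 4–6.

**Guessing.** We try all $B=c_u(1+\gamma)^j$ with $u\in V$ and $0\le j\le\lceil2J\ln n\rceil$, and all $\sigma=2^i\alpha\eta/4\le4n$ with $i\ge0$. Define
$$U=\{u:c_u\le B\},\qquad\sigma_0=\max\Big\{\sum\nolimits_{u\in X}g_u(S_{opt}):X\subseteq U,\ C(X)\le2B\Big\}.$$
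At least one guess is *correct*, meaning that
$$C(S_{opt})\le B\le(1+\gamma)C(S_{opt})\quad\text{and}\quad\sigma/2\le\sigma_0+\alpha\eta/4\le\sigma.\tag{4}$$

**Targets.** For $u\in U$, let
$$\theta_u=J\sigma\Big(\frac{c_u}B+\frac1\eta\Big)\ge\alpha,\qquad s_u(A)=\max\Big\{0,\ln\frac{g_u(A)}{\theta_u}\Big\}.$$
Define $\bar s_u$ in the same way from $\bar g_u$. We evaluate it to within $\xi$ by a non-negative, non-decreasing rational table on the $T+1$ possible values of $\bar g_u$. Then
$$|\bar s_u(A)-s_u(A)|\le2\xi/\alpha=\gamma/(3n),\qquad\bar s_u(A)\le J.\tag{5}$$
Call $u$ *settled* by $A$ if $\bar s_u(A)\le1$. A settled node stays settled as $A$ grows.

**Relaxation.** Write $x(R)=\sum_{u\in R\cap U}x_u$. The polytope $P$ initially consists of the $x\in[0,1]^U$ with
$$\sum_uc_ux_u\le(1+\gamma)B,\qquad\sum_ux_u\le3\eta,\qquad\frac1T\sum_{R\in\mathcal R}\min\{1,x(R)\}\ge\Lambda.\tag{6}$$

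**Algorithm 1: Round-or-Cut for General Costs ($\mathsf{RCGC}$)**

Record $V$ and all singletons. For each guess $(B,\sigma)$, initialize $P$ and run $M=\lceil32J(n^2J^2+\ln\frac2\delta)\rceil$ *trials*, stopping early if $P$ is empty. A trial has three steps.

1. Let $x$ be the point of $P$ with the least Euclidean norm, and set $A=\emptyset$.
2. Repeat $tn$ times:
   - For each unsettled $u\in U$, compute $q_w=1-\bar s_u(A+w)/\bar s_u(A)$ for all $w\in U$. If $q\cdot x<1-2\gamma$, intersect $P$ with the *cut* $\{y:q\cdot y\ge1-\gamma\}$ and abort the trial.
   - Make one *draw*: add $w\in U$ to $A$ with probability $x_w/n$, or add nothing with the remaining probability.
3. While $\bar f(A)<\Lambda$ and $A\ne U$, add a node $u\in U\setminus A$ maximizing $\bar f(u|A)/c_u$. Record $A$.

Return the cheapest recorded set with $\bar f\ge\Lambda$.

In the next three lemmas the guess is correct.

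**Lemma 4.** $P$ never becomes empty, and at most $n^2J^2$ trials abort.

*Proof.* Let $X=\{u\in U:g_u(S_{opt})>\theta_u\}$. If $C(X)>\gamma B$, then some subset of $X$ has cost in $(\gamma B,2B]$. The values $g_u(S_{opt})$ on this subset sum to more than $\sigma\ge\sigma_0$, contradicting the definition of $\sigma_0$. So $C(X)\le\gamma B<C(S_{opt})$, which forces $|X|\le f(X)<\eta$. Also $|S_{opt}|<\eta+1$, because deleting a node makes $S_{opt}$ infeasible.

Let $O=S_{opt}\cup X$. Its indicator vector satisfies (6), and $g_u(O)\le\theta_u$ for every $u\in U$. For any $A$ and any $u$ not settled by $A$,
$$\sum\nolimits_{o\in O}[s_u(A)-s_u(A+o)]\ge s_u(A).$$
Indeed, this is immediate if some $s_u(A+o)$ is zero. Otherwise the terms equal $-\ln\rho_o$, and Lemma 3(b) applies. By (5), replacing $s_u$ with $\bar s_u$ loses at most $(2n+1)\gamma/(3n)\le\gamma\bar s_u(A)$. Thus the indicator of $O$ satisfies every cut.

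Suppose a cut moves the least-norm point from $x$ to $x'$. As $q\in[0,1]^U$ and $q\cdot(x'-x)\ge\gamma$, we have $\|x'-x\|^2\ge\gamma^2/n$. Since $x$ is the projection of the origin onto a convex set containing $x'$, we also have $\|x'\|^2\ge\|x\|^2+\|x'-x\|^2$. Squared norms are at most $n$, so there are at most $n^2J^2$ cuts. ∎

Fix a trial. Call $R\in\mathcal R$ *heavy* if $x(R)\ge1-\gamma$, and let $H(A)$ be the weight of the heavy sets that miss $A$.

**Lemma 5.** Suppose $f(\{u\})<\eta$ for all $u\in U$. With probability at least $\gamma/4$, the trial either aborts or completes Step 2 with $C(A)\le(1+\gamma)^2tB$ and $H(A)\le\sigma$.

*Proof.* For the analysis, let the independent draws continue after an abort. Group them into $t$ rounds of $n$ draws, and put $r=1-2\gamma$.

If $u$ is unsettled and no cut is found, the next draw multiplies $\bar s_u$ by $1-q\cdot x/n\le e^{-r/n}$ in expectation. By (5) and Markov's inequality,
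$$\mathbb P\{u\text{ is unsettled after }i\text{ rounds, with no abort in them}\}\le Je^{-ri}.\tag{7}$$

Let $H_u(A)$ be the weight of the heavy sets that contain $u$ and miss $A$. Once $u$ is settled, $g_u(A)\le e^2\theta_u$. Lemma 3(a) and (3) then give
$$H_u(A)\le\bar f(u|A)\le e^2\eta\theta_u+\alpha/2\le9\eta\theta_u.$$
Each later round misses a given heavy set with probability at most $e^{-r}$.

Now let $A$ be the final set, and let $I$ be the indicator that no abort occurs. By (7), the outcomes in which $u$ becomes settled in round $i\ge1$ contribute at most
$$Je^{-r(i-1)}\cdot9\eta\theta_u\cdot e^{-r(t-i)}$$
to $\mathbb E[I\,H_u(A)]$. This bound does not depend on $i$, and it also covers a node that is settled from the start.

Put $\kappa=(t+1)Je^{-r(t-1)}$. By (6), $\sum_ux_u\theta_u\le5J\sigma$ and $\sum_ux_u\le3\eta$. Hence
$$\mathbb E\Big[I\sum_{u\text{ settled}}x_uH_u(A)\Big]\le45\eta J\sigma\kappa,\qquad\mathbb E\Big[I\sum_{u\text{ unsettled}}x_u\Big]\le3\eta\kappa.$$
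We have $t+1\le22J$ and $r(t-1)\ge\ln\eta-2+15\ln J$. Therefore $\kappa\le22e^2J^{-13}/\eta\le1/(408\eta J^2)$.

By Markov's inequality, except with probability $102\eta J\kappa\le\gamma/4$, the two bracketed quantities are at most $\sigma/2$ and $1/4$, respectively. If also $I=1$, every heavy set has $x$-mass at least $1/2$ on settled nodes. Then
$$H(A)\le2\sum\nolimits_{u\text{ settled}}x_uH_u(A)\le\sigma.$$

Finally, $\mathbb E[C(A)]\le(1+\gamma)tB$. So the cost bound fails with probability at most $1/(1+\gamma)\le1-\gamma/2$. A union bound completes the proof. ∎

**Lemma 6.** If $H(A)\le\sigma$, Step 3 reaches $\bar f\ge\Lambda$ at an extra cost of at most $5B\ln(J+1)+B$.

*Proof.* Let $A'\supseteq A$ be the current set. Put $\Gamma_0=\Lambda-\bar f(A)$ and $\Gamma=\Lambda-\bar f(A')>0$, and let $\lambda=\max_{u\in U}\bar f(u|A')/c_u$.

Consider the last constraint in (6). The sets that miss $A'$ contribute at most $\sum_ux_u\bar f(u|A')\le2B\lambda$. The sets that meet $A'$ have weight $\bar f(A')$, and at least $\Gamma_0-\Gamma-\sigma$ of this weight is not heavy. Hence
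$$2B\lambda\ge\Gamma+\gamma(\Gamma_0-\Gamma-\sigma).$$

Next, let $X_0$ attain $\sigma_0$. The set $S_{opt}\cup X_0\subseteq U$ costs at most $3B$. By (1), (3) and (4), its $\bar f$-value is at least $\eta+\sigma_0-\alpha/4\ge\Lambda+\sigma/2$. Submodularity gives
$$3B\lambda\ge\Gamma+\sigma/2.$$

Adding the two inequalities yields $5B\lambda\ge\Gamma+\gamma\Gamma_0$. So a step of cost $c$ multiplies $\Gamma+\gamma\Gamma_0$ by at most $e^{-c/(5B)}$. This quantity starts at $(1+\gamma)\Gamma_0$ and exceeds $\gamma\Gamma_0$ until the last step. The earlier steps thus cost at most $5B\ln(J+1)$, and the last costs at most $B$. ∎

**Theorem 3.** Under the IC model, let the costs be arbitrary positive numbers, $1\le\eta<n$ and $\alpha,\delta\in(0,1)$. With probability at least $1-\delta$, $\mathsf{RCGC}$ returns $S$ with $f(S)\ge(1-\alpha)\eta$ and
$$C(S)\le\Big(\ln\eta+O\big(\ln\ln\tfrac{16\eta}\alpha\big)\Big)C(S_{opt}).$$
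Its running time is polynomial in the input size, $1/\alpha$ and $\ln(1/\delta)$.

*Proof.* Assume (3), which gives the bound on the spread, and consider a correct guess. If some $u\in U$ has $f(\{u\})\ge\eta$, the recorded set $\{u\}$ qualifies and costs at most $B$.

Otherwise Lemma 5 applies to every trial, conditionally on the earlier ones. By the Chernoff bound, with probability at least $1-\delta/2$ its event occurs in more than $n^2J^2$ trials. By Lemma 4, one of these trials does not abort. By Lemma 6 and (4), it records a qualifying set of cost at most
$$(1+\gamma)\big[(1+\gamma)^2t+5\ln(J+1)+1\big]C(S_{opt}).$$
Since $\gamma t=O(1)$, the factor is $\ln\eta+O(\ln J)$.

There are polynomially many samples, guesses and trials, and all cuts have polynomial bit length. With one auxiliary variable for each minimum in (6), Step 1 is a convex quadratic program, which is solvable in polynomial time [16]. ∎

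### C. Theoretical Comparisons

*1) Comparing with Goyal et al.'s conjecture [3].* Run $\mathsf{BCGC}$ if $\alpha\eta\ge1$ and $\mathsf{RCGC}$ otherwise. For $\alpha=\eta^{-b}$, this gives ratio $(\min\{b,1\}+o(1))\ln\eta$ in polynomial time, matching Theorem 2. Thus, under the IC model, the conjectured hardness of beating $\ln\frac1\alpha$ holds at the scales $b\le1$ and fails at every scale $b>1$.

*2) Comparing with the greedy rule [2], [3].* The greedy rule cannot achieve Theorem 3, even with exact spreads. Take a star whose center costs $1$ and whose leaves cost $1/4$. Edges leaving the center have probability $1$, and edges entering it have probability $1/2$. Let $\alpha\ge2^{-n/2}$ and $\eta=n-\alpha$, so the center alone is feasible.

With $j$ leaves seeded, the expected number of inactive nodes is $(n-j)2^{-j}$. Another leaf removes at least half of this at a quarter of the center's cost, so the rule keeps choosing leaves. It needs at least $\log_2\frac1{4\alpha}$ of them to reach $(1-\alpha)\eta$. Its ratio is therefore $\Omega(\ln\frac1\alpha)$.

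## V. Uniform Costs under the IC Model

For uniform costs no new algorithm is needed. Lemma 3(c) implies that, while marginal gains are large, the greedy rule shrinks their logarithms geometrically.

**Theorem 4.** Under the IC model and the UC setting, with probability at least $1-\delta$, $\mathsf{AAUC}$ returns $S$ with $f(S)\ge\eta$ and
$$|S|\le\Big(\ln\eta+3\ln\ln\frac{en}{n-\eta}+40\Big)|S_{opt}|.$$

*Proof.* Put $k=|S_{opt}|$, $\Delta=n-\eta$ and $L=\ln(en/\Delta)$. If $\lfloor\eta\rfloor<n/2$, then $n/\Delta\le4$ and Fact 1 suffices.

Otherwise $\mu\ge(2e)^{n/2}\ge2^n$, and the first term attains the minimum in (2). By Hoeffding's inequality, with probability at least $1-\delta$, all sets $A$ satisfy
$$|\bar f(A)-f(A)|\le\tau\eta\le\Delta/(2n).$$
Assume this event, which implies $f(S)\ge\eta$. We may also assume $n\ge2k$, as the bound is trivial otherwise.

Let $X$ consist of the $2k$ nodes with the largest $g_v(S_{opt})$. Let $\theta$ be the larger of $\Delta/n$ and $\min_{v\in X}g_v(S_{opt})$, so all estimation errors are at most $\theta/2$. Put $O=S_{opt}\cup X$ and $K=|O|\le3k$. Then
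$$g_v(O)\le\theta\ \text{ for all }v,\qquad f(O)\ge\eta+2k\theta.\tag{8}$$
The second inequality holds because $\sum_{v\notin X}g_v(S_{opt})$ is at most both $(1-2k/n)\Delta$ and $\Delta-2k\min_{v\in X}g_v(S_{opt})$.

We count the steps before the last one in three stages. In each such step, the node $u$ added to the current set $A$ maximizes $\bar f(A+u)$. So its true gain $y=f(u|A)$ satisfies $f(o|A)\le y+\theta$ for every $o$.

*Stage 1.* Put $F=n\theta$ and $z_o=f(o|A)+F\le y+2F$. Let $z'_o$ be the value after the step, and suppose $y>0$. Since $z_o-z'_o=f(u|A)-f(u|A+o)$, Lemma 3(c) gives
$$z'_o\le z_o-(1-\rho_o)y\le z_o\,\varphi(\rho_o),\qquad\text{where }\varphi(\rho)=\frac{\rho y+2F}{y+2F}.$$
For $\rho,\rho'\in[0,1]$,
$$\varphi(\rho\rho')-\varphi(\rho)\varphi(\rho')=\frac{2Fy(1-\rho)(1-\rho')}{(y+2F)^2}\ge0.$$
Lemma 3(a,b) and (8) give $\prod_{o\in O}\rho_o\le\theta/g_u(A)\le F/y$. Therefore
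$$\prod_{o\in O}\frac{z'_o}{z_o}\le\frac{3F}{y+2F}\le\frac{3F}{\max_{o\in O}z_o}.$$
This also holds when $y=0$, since $z'_o\le z_o$.

So each step decreases $\Psi=\sum_{o\in O}\ln\frac{z_o}{3F}$ by at least $\max_o\ln\frac{z_o}{3F}\ge\Psi/K$. Initially $z_o/(3F)\le1/\theta\le n/\Delta$, so $\Psi\le KL$. After $\lceil K\ln L\rceil$ steps, $\Psi\le K$. As $\Psi\ge-K\ln3$ always, within $3K$ further steps we reach a set with $z_o\le3eF$ for all $o\in O$. At that point,
$$\bar f(S_{opt})-\bar f(A)\le(3e-1)kn\theta+\theta\le8kn\theta.$$

*Stage 2.* By submodularity of $\bar f$, each step shrinks a positive gap $\bar f(S_{opt})-\bar f(A)$ by a factor $1-1/k$. After $\lceil k\ln n\rceil$ more steps the gap is at most $8k\theta$. Hence $(1+\tau)\eta-\bar f(A)\le9k\theta$.

*Stage 3.* By (8), $\bar f(O)\ge(1+\tau)\eta+k\theta$. Every remaining step thus gains at least $k\theta/K\ge\theta/3$, so there are at most $27k$ of them.

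Including the last step, $|S|\le(\ln n+3\ln L+39)k$. The theorem follows from $n\le2\eta$. ∎

## VI. Related Work

The closest results are the ratios of [2]–[4] and the hardness theorem and conjecture of [3]. Kuhnle *et al.* [5] obtain a ratio logarithmic in $\eta$ for uniform costs, but either assume marginal gains of at least one or accept a shortfall proportional to $|S_{opt}|$. The ratios of Wolsey [14] and Crawford *et al.* [6] for real-valued submodular cover depend on the smallest marginal gains encountered. Recent work on influence maximization [19], [20] improves the running time of the budgeted problem.

Several of our tools are borrowed. Lemma 1 adapts [7], [8], and the coalescence of lineages is classical [17]. Lemma 3(b) follows from an inequality of van den Berg and Kahn [12] in its directed form [11], and our proof of Lemma 3 follows the conditioning argument of [11, Theorem 1.5]. The cuts in $\mathsf{RCGC}$ are Wolsey's cover inequalities [14], applied to logarithms of inactivity probabilities and generated by the round-or-cut method of [15]. Separating heavy from light elements is common in rounding for partial cover, as in [18].

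## VII. Conclusion

At polynomial scales of precision, the ratios of Han *et al.* are optimal under the triggering model unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the IC model, precision finer than one node costs at most a doubly logarithmic additive term. The IC results use the standard convention that the spread counts every node, including the seeds. $\mathsf{RCGC}$ runs in polynomial time but is not designed for large networks. We leave open whether the doubly logarithmic terms are necessary, and whether $\ln n$ can be beaten under the IC model with uniform costs when $n-\eta=O(1)$.

## References

[1] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," *KDD*, 2003.

[2] K. Han, Y. He, X. Xiao, S. Tang, J. Xu, and L. Huang, "Cost-effective seed selection in online social networks," arXiv:1711.10665, 2017.

[3] A. Goyal, F. Bonchi, L. V. S. Lakshmanan, and S. Venkatasubramanian, "Approximation analysis of influence spread in social networks," arXiv:1008.2005, 2010.

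[4] P. Zhang, W. Chen, X. Sun, Y. Wang, and J. Zhang, "Minimizing seed set selection with probabilistic coverage guarantee in a social network," *KDD*, 2014.

[5] A. Kuhnle, T. Pan, M. A. Alim, and M. T. Thai, "Scalable bicriteria algorithms for the threshold activation problem in online social networks," *INFOCOM*, 2017.

[6] V. G. Crawford, A. Kuhnle, and M. T. Thai, "Submodular cost submodular cover with an approximate oracle," *ICML*, 2019.

[7] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[8] D. Moshkovitz, "The projection games conjecture and the NP-hardness of ln n-approximating set-cover," *Theory of Computing*, 2015.

[9] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," *STOC*, 2014. Numbering follows arXiv:1305.1979.

[10] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, 1960.

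[11] J. van den Berg, O. Häggström, and J. Kahn, "Some conditional correlation inequalities for percolation and related processes," *Random Struct. Algorithms*, 2006. Numbering follows arXiv:math/0408176.

[12] J. van den Berg and J. Kahn, "A correlation inequality for connection events in percolation," *Ann. Probab.*, 2001.

[13] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, "Maximizing social influence in nearly optimal time," *SODA*, 2014.

[14] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, 1982.

[15] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," *SODA*, 2000.

[16] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Comput. Math. Math. Phys.*, 1980.

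[17] J. F. C. Kingman, "On the genealogy of large populations," *J. Appl. Probab.*, 1982.

[18] T. Inamdar and K. Varadarajan, "On partial covering for geometric set systems," *SoCG*, 2018.

[19] Z. Zhang, "Budget-independent influence maximization in nearly linear time," arXiv:2609.23604, 2026.

[20] S. Seddighin, "Maximizing social influence in almost linear time," arXiv:2609.36236, 2026.

## Appendix

**Proof of Lemma 1.** Let $W=\mathcal E\times\Sigma$ and $k=|\mathcal E|$. There is one test for each sequence of edges $(e_1,e'_1,\dots,e_d,e'_d)$ in which $e_1,\dots,e_d$ share their right end and each $e'_i$ shares its left end with $e_i$. Its rows are indexed by $\Sigma$. The cell in row $\ell$ and column $i$ is
$$\{(e'_i,\ell'):\pi_{e_i}(\ell')=\ell\}.$$
The size bounds are immediate.

(a) Take a labeling that satisfies all edges, and select for each edge the pair formed by it and the label of its left end. In any test, this selection meets every cell of the row indexed by the label of the common right end. So it always meets $Q$.

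(b) Put $m=(1-\varepsilon)\ln\frac1\alpha\le\ln^2N$, and let $|S|\le mk$. Write $S_e=\{\ell:(e,\ell)\in S\}$. Call a test *sparse* if $\sum_i|S_{e'_i}|\le(d+1)m$. We claim that in some sparse test, $S$ meets at most one cell of each row.

Sample a test as follows. Choose a right vertex with probability proportional to its degree, choose the $e_i$ independently and uniformly among its edges, and choose each $e'_i$ uniformly among the edges at the left end of $e_i$. Then every $e_i$ and $e'_i$ is uniform in $\mathcal E$. By Markov's inequality, the test is sparse with probability at least $1/(d+1)$.

Suppose the claim fails. Then there are $i\ne j$ such that, with probability at least $(d+1)^{-3}$, the test is sparse and $S$ meets columns $i$ and $j$ in a common row. Label all vertices independently as follows, using an arbitrary label whenever a choice is undefined.

- A left vertex chooses a uniform incident edge $e'$ and takes a uniform label from $S_{e'}$.
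- A right vertex chooses a uniform incident edge $\tilde e$, a uniform edge $\tilde e'$ at the left end of $\tilde e$, and a uniform $\ell\in S_{\tilde e'}$. It takes the label $\pi_{\tilde e}(\ell)$.

For a uniform edge $e$, the tuple $(e,e',\tilde e,\tilde e')$ formed from the choices of its ends is distributed as $(e_i,e'_i,e_j,e'_j)$. The expected fraction of satisfied edges is therefore at least
$$(d+1)^{-3}\big((d+1)m\big)^{-2}\ge(d+1)^{-5}(\ln N)^{-4}>(\ln N)^{-5}.$$
This contradicts the NO case and proves the claim.

In the test given by the claim, $S$ meets at most $(d+1)m$ cells, all in different rows. This test is chosen for $Q$ with probability at least $N^{-2d}$. Since $1-\frac1d\ge e^{-1/(d-1)}$,
$$\mathbb P\{Q\cap S=\emptyset\}\ge N^{-2d}e^{-m(d+1)/(d-1)}\ge N^{-2d}\alpha^{1-\varepsilon/2}\ge N^3\alpha.\qquad∎$$

**Proof of Lemma 3.** If $g_u(A)=0$, then $f(u|A)=0$ and (a) holds. Otherwise let $D$ be the set of nodes activated by $A$, and let $\mathbb E'$ denote expectation conditioned on $u\notin D$. Let $G'$ be the set of live edges with both ends outside $D$.

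The event that $D$ equals a given set depends only on edges whose tails lie in that set. So, given $D$, the edges inside $V\setminus D$ are independent and have their original probabilities. Let $Y$ and $Y'$ be increasing functions of $G'$. Their conditional expectations given $D$ are decreasing functions of $D$. Applying Fact 3(a), and then Fact 3(b) to the negatives of these conditional expectations, gives
$$\mathbb E'[YY']\ge\mathbb E'\big[\mathbb E[Y|D]\,\mathbb E[Y'|D]\big]\ge\mathbb E'[Y]\,\mathbb E'[Y'].\tag{9}$$
By negation, (9) also holds for two decreasing functions.

Let $Z$ be the number of nodes reachable from $u$ in $G'$, counting $u$. Let $Y_o$ indicate that $o$ reaches $u$ in $G'$. Both are increasing in $G'$. Every live path that ends at an inactive node lies in $G'$. Hence
$$f(u|A)=g_u(A)\,\mathbb E'[Z],\qquad\frac{g_u(A\cup O)}{g_u(A)}=\mathbb E'\Big[\prod_{o\in O}(1-Y_o)\Big],$$
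and in particular $\rho_o=\mathbb E'[1-Y_o]$.

Part (a) follows from $\mathbb E[Z|D]\le f(\{u\})$. Part (b) follows by applying (9) repeatedly, since products of the functions $1-Y_o$ are decreasing. For part (c), adding $u$ to $A+o$ activates nothing new unless $u\notin D$ and $Y_o=0$, and in that case it activates at most $Z$ nodes. By (9),
$$f(u|A+o)\le g_u(A)\,\mathbb E'[Z(1-Y_o)]\le g_u(A)\,\mathbb E'[Z]\,\rho_o=\rho_o\,f(u|A).\qquad∎$$
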